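# Certifying Strategy-Proofness Can Cost a Polynomial Factor in Welfare and Revenue, Unless the Polynomial Hierarchy Collapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a designer gives up by requiring a short, efficiently checkable proof that a mechanism is strategy-proof. Any efficiently executable description language and any sound proof system may be used. The setting is one agent with linear utility over lotteries on $m$ items. Assuming $\mathsf{coNP}\not\subseteq\mathsf{MA}$, which holds unless the polynomial hierarchy collapses, we show that every such system has design problems on which the loss is polynomial. For welfare, there are packing constraints under which an optimal strategy-proof mechanism runs in polynomial time, while mechanisms with polynomial-size descriptions and proofs obtain at most a fraction $m^{-c}$ of the optimum, for a constant $c>0$. For revenue, there are correlated priors on which such certified mechanisms earn at most $1+\varepsilon$ times as much as a posted price. On the same priors, a polynomial-time strategy-proof mechanism beats that price by a factor $m^{1/2-\varepsilon}$ for an additive buyer, or $m^{1-\varepsilon}$ for a unit-demand buyer. The complexity assumption is necessary.

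## 1 Introduction

*Mechanism design* seeks procedures that reach good decisions from privately held preferences. A procedure is *strategy-proof* if no participant can gain by misreporting. This guarantee helps only if the participants have reason to believe it, which is a real concern when the procedure is a program produced by another program.

For example, suppose that a seller offers either of two items for $2$, or both for $3$, and lets a program choose on the buyer's behalf. If the program always finds the best offer for the reported values, the buyer has no reason to lie. But suppose that it considers the pair only when some reported value exceeds $2$. A buyer who values each item at $2$ then gains by exaggerating. With three offers the flaw is easily found. With exponentially many, the buyer needs a proof that there is no flaw.

Troquard, van der Hoek and Wooldridge [25] proposed logic as the source of such proofs. They describe a social choice function by a formula, establish strategy-proofness by a derivation, and suggest using the same logic to design mechanisms. Later work has developed checkable formats [5] and machine-checked proofs [2, 9]. Automated mechanism design [10] faces the same issue: learned auctions are either confined to forms that are truthful by construction, or need a bound on the gain from lying [11, 15].

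The aim of this paper is to determine whether this programme can be carried out without loss. *Is there a language, with a proof system, whose certifiable mechanisms are nearly as good as arbitrary efficient strategy-proof mechanisms?* Brânzei and Procaccia [5] raise the question of the quality of verifiable mechanisms, and prove a lower bound for one format, deterministic comparison trees. The hardness of checking a *given* program does not settle the question. The designer may rewrite the program, supply a proof, or choose a different mechanism of similar quality.

We show that the answer is negative if $\mathsf{coNP}\not\subseteq\mathsf{MA}$. We work with cardinal utilities and lotteries on $m$ items, rather than the ordinal ballots of [25], and one agent suffices. For every language and proof system, and every polynomial bound on the length of descriptions and proofs, there are problems of the following two kinds.

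- *Welfare.* The agent's favourite feasible allocation can be found in polynomial time, so dictatorship is efficient, optimal and strategy-proof. Yet certified mechanisms lose a factor $m^{c}$ in welfare, even if they use payments (Theorem 2).
- *Revenue.* Values are correlated across items, and certified mechanisms improve on a posted price by at most a factor $1+\varepsilon$. An efficient strategy-proof mechanism improves on it by $m^{1/2-\varepsilon}$ for an additive buyer, or by $m^{1-\varepsilon}$ for a unit-demand buyer (Theorem 3).

The closest earlier lower bounds compare efficient truthful mechanisms with untruthful algorithms [13, 21], concern explicitly listed menus [6, 14, 20], or restrict the designer to black-box access [16]. Here the benchmark is itself efficient and truthful, and neither the format nor the designer's computing power is restricted.

Section 2 fixes the definitions. Section 3 constructs a family of design problems from graphs. Section 4 derives the two lower bounds, extends the revenue bound to approximate strategy-proofness, and gives two cases in which certification costs nothing. Section 5 discusses what remains open.

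## 2 Background

There are $m$ items and one agent. A *valuation* $\theta$ gives each item a nonnegative value. We write $\Theta(m,\beta)$ for the set of rational valuations whose numerators and denominators have at most $\beta$ bits. An *allocation* is a vector $q\in[0,1]^m$ of probabilities or fractional amounts, and is worth $\langle\theta,q\rangle$ to the agent.

**Definition 1 (Mechanism).** A *mechanism* $F=(q,p)$ assigns to every $\theta\in\Theta(m,\beta)$ an allocation $q(\theta)$ and a payment $p(\theta)$ with $0\le p(\theta)\le\|\theta\|_1$.

**Definition 2 (Strategy-proofness).** Let $U(\theta,\theta')=\langle\theta,q(\theta')\rangle-p(\theta')$. The *regret* at $\theta$ is $\max_{\theta'}U(\theta,\theta')-U(\theta,\theta)$. The mechanism is *strategy-proof* if its regret is zero everywhere.

Reporting the zero valuation costs nothing. Hence strategy-proofness implies $U(\theta,\theta)\ge0$.

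**Definition 3 (Design problem).** A *design problem* consists of $m$, $\beta$, a set $K\subseteq[0,1]^m$ of feasible allocations, and a prior $D$ on $\Theta(m,\beta)$. A mechanism is *feasible* if all its allocations lie in $K$. Its *welfare* is $\mathbb E_D\langle\theta,q(\theta)\rangle$ and its *revenue* is $\mathbb E_D\,p(\theta)$.

The agent is an *additive buyer* if $K=[0,1]^m$, and a *unit-demand buyer* if $K=\{q\ge0:\sum_jq_j\le1\}$. A *posted price* offers any one feasible allocation at a fixed price, and ties are resolved in favour of buying.

The design problems in our theorems have descriptions of length polynomial in $m$. The precision $\beta$ is polynomial in $m$, and $D$ can be sampled in polynomial time. We say that a mechanism *runs in polynomial time* when one algorithm computes it from the problem's description and the report. Randomised algorithms may draw uniformly from small finite sets, which fair coins simulate with negligible error.

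**Definition 4 (Verification system).** A *verification system* is a pair of randomised polynomial-time algorithms, both of which receive $m$ and $\beta$ in unary.

- The *interpreter* takes a description $d$ and a report $\theta$. It returns an allocation and a payment in $[0,\|\theta\|_1]$. Their expectations define a mechanism $F_d$.
- The *checker* takes $d$ and a proof $\pi$. If $F_d$ is not strategy-proof, it accepts with probability at most $1/3$.

A mechanism is *certified within size $S$* if it equals $F_d$ for some pair with $|d|+|\pi|\le S$ that the checker accepts with probability at least $2/3$.

A similar division into an interpreter and a proof language is used in [9].

**Example 1.** A description may list allocations with their prices, the interpreter choosing the best one for the agent. It may instead specify such a menu by a linear program. No proof is needed in either case. It may also be an arbitrary circuit, accompanied by a derivation of strategy-proofness in any sound logic whose derivations can be checked in polynomial time.

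**Remark 1.** Only strategy-proofness has to be certified. We ask for no proof of feasibility or of quality, and descriptions and proofs may take any amount of time to find.

The class $\mathsf{MA}$ consists of the languages with polynomial-length membership proofs that can be checked in randomised polynomial time. If $\mathsf{coNP}\subseteq\mathsf{MA}$, the polynomial hierarchy collapses [4]. We use three further results.

**Fact 1 (Gap colouring [23]).** There is a constant $\delta>0$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\delta$ of the edges monochromatic. We call the latter graphs *far*.

**Fact 2 (List decoding [19]).** Given $n$ distinct pairs in $\mathbb F_r^2$, with $r$ prime, and an integer $d\ge1$, one can list all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dn}$ of the pairs. This takes deterministic time polynomial in $n$, $d$ and $r$.

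**Fact 3 (Separation and optimisation [18, Theorem 6.4.9]).** Suppose that a polytope is defined by rational inequalities, each of polynomial length, and has a polynomial-time separation algorithm. Then rational linear functions can be maximised over it exactly in polynomial time.

## 3 A family of design problems

From a graph we build two random valuations $X$ and $Y$ and a polytope $Q$ of allocations. If the graph is 3-colourable, $Y$ is a mean-preserving spread of $X$. Every strategy-proof mechanism must then give $Y$ at least the expected utility that it gives $X$. If the graph is far, $Q$ contains good allocations for $X$ and none for $Y$. A certified mechanism that serves $X$ well from $Q$ is therefore evidence that the graph is not colourable.

The main difficulty is to arrange that, in the second case, *every* valuation can be maximised over $Q$ exactly and efficiently.

### 3.1 Colourings

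Let $G$ be a graph with $k\ge8$ vertices and at least one edge, and orient its edges arbitrarily. Put
$$t=\lceil1/\delta\rceil\,\lceil\log_2(2k)\rceil,\qquad n=4k^3t .$$
A *label* is a tuple $u=(u_1,\dots,u_t)$ of maps from the vertices to $\mathbb Z_3$. Labels are added and subtracted coordinatewise. For an edge $e$, let $u_i(e)\in\mathbb Z_3^2$ be the pair of colours of its endpoints. The label *passes* a tuple of edges $(e_1,\dots,e_t)$ if each $u_i(e_i)$ has two different entries.

**Definition 5 (Instance).** An *instance* is such a graph together with a list of $n$ tuples of $t$ edges. It is *colourable* if the graph is 3-colourable. It is *frustrated* if every label passes at most $n/k$ of the listed tuples.

**Lemma 1.** If $G$ is far, a uniformly random list gives a frustrated instance with probability at least $9/10$.

*Proof.* A fixed label passes a random tuple with probability at most $(1-\delta)^t\le1/(2k)$. By Hoeffding's inequality, it passes more than $n/k$ tuples with probability at most $e^{-n/(2k^2)}=e^{-2kt}$. There are $3^{kt}$ labels, and $(3/e^2)^{kt}<1/10$. ∎

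Fix an instance, and let $\Omega=\{1,\dots,n\}\times(\mathbb Z_3^2)^t$. Below, $(e_1,\dots,e_t)$ denotes the $\nu$-th listed tuple. For labels $u$ and $v$, define:

- $y_u$, the uniform distribution on the $n$ elements $(\nu,u_1(e_1),\dots,u_t(e_t))$;
- $S_v$, the set of all $(\nu,\alpha_1,\dots,\alpha_t)\in\Omega$ such that each $\alpha_i-v_i(e_i)$ has two different entries;
- $x_v$, the uniform distribution on the $n6^t$ elements of $S_v$.

Then $y_u(S_v)$ is the fraction of listed tuples that $u-v$ passes. In a frustrated instance, therefore,
$$y_u(S_v)\le 1/k\qquad\text{for all labels }u,v. \tag{1}$$
Splitting an assignment into two shares and recording their local views is a familiar device in communication complexity; see, for example, [26].

### 3.2 Valuations

Let $r$ be the least prime above $16k^6t$, and let $\mathbb F=\mathbb F_r$. Read the $kt$ entries of a label $u$ as elements $0,1,2$ of $\mathbb F$. Let $\hat u$ be the polynomial with these coefficients in degrees $1,\dots,kt$ and with constant term zero.

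The *items* are the tuples $(j,a,b,\omega)\in\mathbb F^3\times\Omega$. We say that this item lies in *slice* $j$, at *point* $(a,b)$. The number of items is $N=r^3n9^t$, which is polynomial in $k$.

**Definition 6 (Blurred and sharp valuations).** For a label $v$ and a vector $\sigma\in\mathbb F^{\mathbb F}$, let $\Lambda_j$ be the line
$$\{(a,\ \sigma_j+a\,\hat v(j)) : a\in\mathbb F\}.$$
The *blurred* valuation $X(v,\sigma)$ gives $(j,a,b,\omega)$ the value $x_v(\omega)/r^2$ if $(a,b)\in\Lambda_j$, and $0$ otherwise. Its support is denoted by $B(v,\sigma)$.

For a label $u$, a shift $s\in\mathbb F$ and a vector $\rho\in\mathbb F^{\mathbb F}$, the *sharp* valuation $Y(u,s,\rho)$ gives $(j,a,b,\omega)$ the value $y_u(\omega)/r$ if $(a,b)=(\hat u(j)+s,\rho_j)$, and $0$ otherwise.

Both kinds give each slice total value $1/r$. A blurred valuation spreads this value along a line, and a sharp one puts it at a single point. By a *random* blurred or sharp valuation we mean one whose parameters are uniform and independent.

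**Lemma 2.** In a colourable instance, a random blurred valuation $X$ and a random sharp valuation $Y$ can be coupled so that $\mathbb E[Y\mid X]=X$.

*Proof.* Fix a proper colouring $w$. Draw $v$, $\sigma$, $s$ and permutations $\tau_1,\dots,\tau_t$ of $\mathbb Z_3$, uniformly and independently. Put
$$u_i=v_i+\tau_i\circ w,\qquad \rho_j=\sigma_j+(\hat u(j)+s)\,\hat v(j).$$
For fixed $s$ and fixed permutations, $(v,\sigma)\mapsto(u,\rho)$ is a bijection. Hence $(u,s,\rho)$ is uniform.

Now fix $v$, $\sigma$ and the permutations. As $s$ varies, the point $(\hat u(j)+s,\rho_j)$ runs once through $\Lambda_j$. The average of $Y$ over $s$ is thus $y_u(\omega)/r^2$ on the items of slice $j$ that lie on $\Lambda_j$, and zero elsewhere.

Finally, average over the permutations. For each listed tuple, the pairs $(\tau_i\circ w)(e_i)$ are independent, and each is uniform on the six pairs of different colours. So the average of $y_u$ is $x_v$. ∎

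The permutation of colours comes from the zero-knowledge proof of Goldreich, Micali and Wigderson [17]. The coupling of a point with a line is the finite-field version of the Popescu–Rohrlich correlation [24, 3].

### 3.3 Allocations

For an allocation $q$, write $\bar q(j,a,b)=\max_\omega q(j,a,b,\omega)$. We use three sets of allocations.

- $Q_1$ consists of the $q\in[0,1]^N$ such that $\sum_{a,b}\bar q(j,a,b)\le2k^2$ for every slice $j$, and $\langle Y,q\rangle\le1/k$ for every sharp valuation $Y$.
- $Q_2$ consists of the $q\in[0,1]^N$ that are constant on each slice, where the $r$ constants sum to at most $r/k$.
- $Q_3$ consists of the vectors $\frac14\mathbf 1_{B(v,\sigma)}$.

Let $Q$ be the set of nonnegative vectors that lie coordinatewise below some point of the convex hull of $Q_1\cup Q_2\cup Q_3$. This is a downward-closed polytope, that is, a set defined by packing constraints. Write $h(z)=\max_{q\in Q}\langle z,q\rangle$.

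**Theorem 1 (Exact optimisation).** There is a deterministic polynomial-time algorithm that, given an instance and $z\in\mathbb Q^N$, returns a point of $Q$. If the instance is frustrated, then:

1. the returned point maximises $\langle z,\cdot\rangle$ over $Q$;
2. $h(X)=1/4$ for every blurred $X$, and $h(Y)\le1/k$ for every sharp $Y$.

*Proof outline.* An allocation that meets the slice constraints of $Q_1$ is large at few points, so list decoding finds every sharp valuation that values it too highly. This gives optimisation over $Q_1$, and $Q_2$ is easy. If a member of $Q_3$ beats both sets, then $z$ is spread along its lines in many slices. The slopes of those lines reveal $v$, again by list decoding. The full proof is in the Appendix.

### 3.4 From certificates to refutations

**Definition 7 (Test).** A *test* computes from an instance numbers $m,\beta$ that are polynomial in $k$. It then runs a given mechanism on some random reports from $\Theta(m,\beta)$ and outputs a polynomially bounded linear combination of the results, all in polynomial time. Its expected output $\Delta(F)$ must be at most $0$ whenever the instance is colourable and $F$ is strategy-proof.

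**Lemma 3.** Assume $\mathsf{coNP}\not\subseteq\mathsf{MA}$. Fix a test, a verification system and a polynomial $P$. There are frustrated instances with $k$ arbitrarily large on which every mechanism certified within size $P(m)$ has $\Delta(F)<1/k$.

*Proof.* Suppose instead that every frustrated instance with $k\ge k_0$ has such a certified mechanism with $\Delta(F)\ge1/k$. We give a randomised proof system that accepts far graphs and rejects 3-colourable ones. By Fact 1, this puts $\mathsf{coNP}$ inside $\mathsf{MA}$.

Add isolated vertices to the graph so that $k\ge\max(k_0,8)$. The prover sends a list of tuples, a description $d$ and a proof $\pi$, with $|d|+|\pi|\le P(m)$. The verifier runs the checker repeatedly and takes the majority answer. It also repeats the test on $F_d$ polynomially many times, to estimate $\Delta(F_d)$ within $1/(3k)$ with probability at least $9/10$. It accepts if the checker's majority accepts and the estimate is at least $1/(2k)$.

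If the graph is far, Lemma 1 provides a frustrated instance. Our supposition then provides $d$ and $\pi$ that are accepted with probability at least $2/3$.

If the graph is 3-colourable, every list gives a colourable instance. Either $F_d$ is not strategy-proof and the checker's majority rejects, or $\Delta(F_d)\le0$ and the estimate is too small. In both cases the verifier rejects with probability at least $2/3$. ∎

## 4 Applications

We now apply Lemma 3 with two tests. The algorithms and polynomial bounds that describe the resulting design problems do not depend on the verification system or on $P$. Only the choice of instances does.

### 4.1 Welfare

**Theorem 2 (Welfare).** Assume $\mathsf{coNP}\not\subseteq\mathsf{MA}$. There is a constant $c>0$ such that, for every verification system and polynomial $P$, there are design problems with $m$ arbitrarily large and $K$ a downward-closed polytope, in which:

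1. the mechanism that selects a favourite feasible allocation of the agent and charges nothing runs in polynomial time;
2. every feasible mechanism certified within size $P(m)$ obtains at most a fraction $m^{-c}$ of its welfare.

The mechanism in item 1 is strategy-proof, and is optimal at every valuation.

*Proof.* Take $m=N$ and $K=Q$, and let $D$ be the distribution of a random blurred valuation. Choose $\beta$ so that $\Theta(m,\beta)$ contains every blurred $X$, and $2Y$ for every sharp $Y$. For a frustrated instance, Theorem 1 gives item 1, with welfare $1/4$.

Consider
$$\Delta(F)=\mathbb E\langle X,q(X)\rangle-2\,\mathbb E\langle Y,q(2Y)\rangle .$$
The two terms can be sampled separately. Suppose that the instance is colourable and $F$ is strategy-proof. Under the coupling of Lemma 2,
$$
\begin{aligned}
2\,\mathbb E\langle Y,q(2Y)\rangle&\ \ge\ \mathbb E\,U(2Y,2Y)\ \ge\ \mathbb E\,U(2Y,X)\\
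&\ =\ \mathbb E\big[2\langle X,q(X)\rangle-p(X)\big]\ \ge\ \mathbb E\langle X,q(X)\rangle .
\end{aligned}
$$
The last step uses $U(X,X)\ge0$. So $\Delta$ defines a test.

On the instances given by Lemma 3, a feasible certified mechanism has $\Delta(F)<1/k$. Feasibility also gives $\langle Y,q(2Y)\rangle\le h(Y)\le1/k$. Its welfare is therefore below $3/k$, which is a fraction $12/k$ of the optimum. Since $m$ is bounded by a fixed power of $k$, item 2 follows for a suitable $c$ and all large $k$. ∎

### 4.2 Revenue

For revenue we need no special feasibility constraint. The construction is placed entirely in the prior.

**Theorem 3 (Revenue).** Assume $\mathsf{coNP}\not\subseteq\mathsf{MA}$, and fix $\varepsilon>0$. For every verification system and polynomial $P$, there are design problems for an additive buyer, with correlated values and $m$ arbitrarily large, in which:

1. the posted price $1$ earns revenue $1$;
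2. a feasible strategy-proof mechanism that runs in polynomial time earns at least $m^{1/2-\varepsilon}$;
3. every feasible mechanism certified within size $P(m)$ earns at most $1+\varepsilon$.

The same holds for a unit-demand buyer, with $m^{1-\varepsilon}$ in item 2.

As in [6, 20], the prior has levels whose values grow geometrically while their probabilities fall. Let $L=N^{2C}$, where the integer $C$ depends only on $\varepsilon$. For $1\le\ell\le L$, let
$$g^\ell=(g^\ell_1,\dots,g^\ell_L)\in\mathbb R^{LN}$$
consist of $L$ independent blocks. Block $i$ is a random sharp valuation if $i<\ell$, and a random blurred valuation if $i\ge\ell$. The prior chooses level $\ell$ with probability $f_\ell$, where $f_\ell=2^{-\ell}$ for $\ell<L$ and $f_L=2^{-(L-1)}$. It outputs
$$\theta^\ell=2^{\ell-1}\varphi(g^\ell).$$

We now define the map $\varphi$, together with a feasible allocation $q_{i,b}$ for each block $i$ and each $b\in Q$.

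*Unit-demand buyer.* There are $m=LN+1$ items, and $\varphi(g)=(g,1)$. The allocation $q_{i,b}$ equals $b/N$ on block $i$ and is zero elsewhere. Put $\kappa=1/N$.

*Additive buyer.* Let $M$ be the power of two with $LN\le M<2LN$, and pad vectors with zeros to length $M$. Let $H$ be the Sylvester–Hadamard matrix of order $M$, so that its entries are $\pm1$ and $H^{\mathsf T}H=MI$. There are $m=2M$ items $(j,\pm)$. With $\eta=1/(k\sqrt L)$ and $\xi=\eta Hg$, put
$$\varphi(g)_{j,\pm}=\frac{\max(1,|\xi_j|)\pm\xi_j}{2M}.$$
Let $b^{(i)}$ equal $b$ on block $i$ and zero elsewhere. Then $\zeta=Hb^{(i)}/N$ lies in $[-1,1]^M$. The allocation $q_{i,b}$ gives item $(j,\pm)$ probability $(1\pm\zeta_j)/2$. Put $\kappa=\eta/(2N)$.

Both constructions have the following properties.

- **(a)** Each coordinate of $\varphi$ is a nonnegative convex function.
- **(b)** For every $g$ that occurs, the best feasible allocation is worth between $1$ and $1+1/k$ to $\varphi(g)$.
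- **(c)** The allocation $q_{i,b}$ is affine in $b$, and $\langle\varphi(g),q_{i,b}\rangle=\psi(g)+\kappa\langle g_i,b\rangle$ for some $\psi(g)\ge0$ that does not depend on $i$ or $b$.

For the unit-demand buyer these are immediate, with $\psi=0$. For the additive buyer, (a) holds because $\xi$ is linear in $g$. For (b), note that each block is a probability vector, so $\|g\|_2^2\le L$. Since $\max(1,|x|)\le1+x^2/4$,
$$1\le\|\varphi(g)\|_1=\frac1M\sum_j\max(1,|\xi_j|)\le1+\frac{\eta^2\|g\|_2^2}4\le1+\frac1k .$$
For (c),
$$\langle\varphi(g),q_{i,b}\rangle=\frac{\|\varphi(g)\|_1}2+\frac{\langle\xi,\zeta\rangle}{2M}=\frac{\|\varphi(g)\|_1}2+\frac{\eta}{2N}\langle g_i,b\rangle .$$
In both cases a precision $\beta$ polynomial in $m$ covers the support of the prior.

For a mechanism $(q,p)$, write $A_\ell=\mathbb E\langle\varphi(g^\ell),q(\theta^\ell)\rangle$. The next lemma is an instance of the duality method for bounding revenue [7, 12].

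**Lemma 4.** If the instance is colourable, a mechanism with expected regret $R$ under the prior earns at most $A_L+2R$.

*Proof.* Let $p_\ell$, $U_\ell$ and $R_\ell$ be the expected payment, truthful utility and regret at level $\ell$. Thus $U_\ell=2^{\ell-1}A_\ell-p_\ell$.

For $\ell<L$, couple $g^\ell$ and $g^{\ell+1}$ by applying Lemma 2 to block $\ell$ and keeping the other blocks equal. Then $\mathbb E[g^{\ell+1}\mid g^\ell]=g^\ell$. By (a) and Jensen's inequality, $\mathbb E[\varphi(g^{\ell+1})\mid g^\ell]\ge\varphi(g^\ell)$ in every coordinate. A buyer with valuation $\theta^{\ell+1}$ may report $\theta^\ell$, so
$$U_{\ell+1}+R_{\ell+1}\ \ge\ 2^\ell A_\ell-p_\ell\ =\ 2U_\ell+p_\ell .$$
Equivalently,
$$2^{-\ell}p_\ell\ \le\ 2^{-\ell}U_{\ell+1}-2^{-(\ell-1)}U_\ell+2^{-\ell}R_{\ell+1}.$$
Sum over $\ell<L$, and add $f_Lp_L=A_L-2^{-(L-1)}U_L$. The revenue is at most
$$A_L-U_1+\sum_{\ell=2}^L2^{-(\ell-1)}R_\ell .$$
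The zero report shows that $-U_1\le R_1$. The claim follows because $2^{-(\ell-1)}\le2f_\ell$ for every $\ell$. ∎

*Proof of Theorem 3.* Item 1 follows from (b).

For item 2, take a frustrated instance. Offer every allocation $q_{i,b}$ at the price $\kappa2^{i-1}/8$, and offer the zero allocation for free. The mechanism selects an offer of greatest utility for the reported valuation, so it is strategy-proof. For each $i$, utility is an affine function of $b$. Hence $L$ calls to the algorithm of Theorem 1 find a best offer for any report.

By (c), the best utility that a buyer of level $\ell$ can obtain from block $i$ is
$$2^{\ell-1}\big(\psi(g^\ell)+\kappa\,h(g^\ell_i)\big)-\kappa2^{i-1}/8 .$$
Here $h(g^\ell_i)=1/4$ for $i\ge\ell$, and $h(g^\ell_i)\le1/k\le1/8$ for $i<\ell$. The expression is positive at $i=\ell$ and strictly smaller at every other $i$. The revenue is therefore
$$\frac\kappa8\sum_\ell f_\ell\,2^{\ell-1}=\frac{\kappa(L+1)}{16}.$$
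For the unit-demand buyer this is at least $N^{2C-1}/16$, and $m\le2N^{2C+1}$. For the additive buyer it is at least $N^{C-2}/32$, since $k\le N$, and $m<4N^{2C+1}$. Taking $C$ large enough gives the stated bounds for all large $k$.

For item 3, let $\Delta(F)$ be the revenue minus $A_L$. To sample it, draw one valuation from *each* level and output
$$\sum_\ell f_\ell\,p(\theta^\ell)-\langle\varphi(g^L),q(\theta^L)\rangle .$$
This quantity is polynomially bounded, because $f_\ell\,p(\theta^\ell)\le\|\varphi(g^\ell)\|_1\le L+1$. By Lemma 4 with $R=0$, it defines a test. On the instances given by Lemma 3, a feasible certified mechanism earns less than $A_L+1/k$. By (b) this is at most $1+2/k$, which is below $1+\varepsilon$ for large $k$. ∎

**Remark 2.** In terms of the range of values, the unit-demand bound is nearly tight. The buyer's best value lies in $[1,2^L]$. One of the posted prices $1,2,4,\dots,2^L$ therefore earns at least a fraction $1/(2L+2)$ of its expectation, and no feasible strategy-proof mechanism earns more than that expectation. So listed menus lose only a factor $O(L)$. Theorem 3 gives a loss of $\Omega(L^{1-\varepsilon})$ for every verification system.

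### 4.3 Regret and repair

One might hope to escape Theorem 3 by certifying less. Suppose that the checker also receives a sampler for the prior and a rational number $R\ge0$, which counts towards the size of the proof. Suppose that it is required to reject only when the expected regret exceeds $R$.

**Corollary 1.** Assume $\mathsf{coNP}\not\subseteq\mathsf{MA}$. Theorem 3 holds for such systems, with the bound in item 3 replaced by $1+\varepsilon+2R$.

*Proof.* In the proof of Lemma 3, let the prover also send $R$, and let the verifier estimate $\Delta(F_d)-2R$. By Lemma 4, this quantity is at most $0$ if the instance is colourable and the regret bound is true. The rest is unchanged. ∎

Another approach is to *repair* a given mechanism automatically. Revenue-preserving transformations into exactly truthful mechanisms are known, with running time polynomial in the number of possible valuations [8]. That number is usually exponential in $m$.

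**Corollary 2.** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $\varepsilon>0$. No randomised polynomial-time algorithm does the following. Given a sampler for an additive buyer's prior and a circuit for a mechanism $F$, it outputs a randomised circuit for a mechanism that is always strategy-proof, and that keeps a fraction $m^{-1/2+\varepsilon}$ of the revenue whenever $F$ is strategy-proof.

*Proof.* Given a graph, padded so that $k$ is large, draw a random list of tuples. Build the prior and the mechanism of Theorem 3, with $\varepsilon/2$ in place of $\varepsilon$. This mechanism is defined on every instance: it takes the best of the $L$ offers found and the free offer. Apply the algorithm, and estimate $\Delta$ for its output.

If the graph is 3-colourable, then $\Delta\le0$. If it is far, the instance is frustrated with probability at least $9/10$, and then $\Delta\ge m^{\varepsilon/2}-1-1/k\ge1$. This solves the problem of Fact 1 in randomised polynomial time. ∎

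### 4.4 When certification is free

The assumption in Theorems 2 and 3 cannot be weakened.

**Proposition 1.** If $\mathsf{coNP}\subseteq\mathsf{MA}$, some verification system certifies every strategy-proof mechanism computed by a deterministic circuit of size $S$, within size polynomial in $S$, $m$ and $\beta$. The conclusions of Theorems 2 and 3 then fail.

*Proof.* Let descriptions be circuits, with outputs outside the permitted range replaced by zero. A manipulation is witnessed by two elements of $\Theta(m,\beta)$, so strategy-proofness is in $\mathsf{coNP}$. Use the $\mathsf{MA}$ verifier as the checker. This system certifies the polynomial-time mechanisms of both theorems within a fixed polynomial size. ∎

It also matters that one agent has very many possible valuations. Consider several agents, each with an explicitly listed set $\Theta_i$ of valuations and each concerned only with her own allocation and payment. Suppose that replacing an agent's allocation by zero preserves feasibility. The following observation uses the idea of cancelling allocations, as in [22].

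**Proposition 2.** In this setting, any deterministic program with feasible outputs can be turned into a feasible strategy-proof mechanism that makes $\sum_i|\Theta_i|$ calls to it. If the program is strategy-proof and gives truthful agents nonnegative utility, its outputs are unchanged.

*Proof.* For each agent, hold the other reports fixed and evaluate the program at all her possible reports. Check that, for each of her valuations, telling the truth is optimal and gives nonnegative utility. If so, she receives what the program prescribes at the actual reports. Otherwise she receives nothing and pays nothing. The result of her check does not depend on her own report, and she cannot gain by lying in either case. ∎

## 5 Discussion and perspectives

We have shown that, if $\mathsf{coNP}\not\subseteq\mathsf{MA}$, being efficiently computable and strategy-proof is a much weaker requirement than being certifiably so. Under that assumption, there are three consequences for the use of logic in mechanism design.

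1. *A stronger logic does not remove the loss.* New axioms may certify particular mechanisms. The enlarged system, if sound and efficiently checkable, has hard design problems of its own.
2. *Neither does a better format.* An efficiently executable class of mechanisms that are truthful by construction is a verification system with empty proofs. On some priors, its polynomial-size members barely improve on a posted price, although an efficient truthful mechanism does far better.
3. *The obstacle is not the number of agents.* Proposition 2 handles any number of agents with short lists of valuations, whereas one agent with many parameters already causes a polynomial loss.

The results concern mechanisms tailored to a given constraint or prior. They do not give a lower bound for the standard worst-case combinatorial auction problem, which is the example asked about in [5]. Correlation is also needed for the additive revenue bound: with independent item values, the better of selling separately and selling the whole bundle is within a factor of six of the optimum [1].

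Two quantitative questions remain. The constant $c$ in Theorem 2 depends on the gap in Fact 1 and is small, and we do not know the best exponent. For additive buyers, we do not know whether the exponent $1/2$ in Theorem 3 can be raised to match the unit-demand case.

## Appendix: Proof of Theorem 1

We first compute the values in item 2, and then give the algorithm. In a frustrated instance, (1) implies
$$\langle Y(u,s,\rho),\mathbf 1_{B(v,\sigma)}\rangle\ \le\ y_u(S_v)\ \le\ 1/k \tag{2}$$
for all choices of the parameters.

**Values.** A sharp valuation values every member of $Q_1$ at most $1/k$, by definition. The same bound holds on $Q_2$ because each slice has total value $1/r$, and on $Q_3$ by (2). Hence $h(Y)\le1/k$.

A blurred valuation puts total value at most $1/r^2$ at each point of each slice. It therefore values members of $Q_1$ at most $r\cdot2k^2/r^2\le1/k$. It values members of $Q_2$ at most $1/k$. On $Q_3$ its value is at most $1/4$, with equality for its own support. Hence $h(X)=1/4$.

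**Reduction to nonnegative vectors.** Since $Q$ is downward closed, we may optimise the positive part of $z$ and then set to zero the coordinates where $z$ is negative. So assume $z\ge0$. The maximum over $Q$ is then attained in $Q_1\cup Q_2\cup Q_3$. The algorithm computes maximisers over $Q_1$ and $Q_2$, together with a list of candidates from $Q_3$, and returns the best of these.

Maximising over $Q_2$ is a linear program with $r$ variables.

**Claim 1.** *One can maximise over $Q_1$ in polynomial time.*

By Fact 3, it suffices to find a violated inequality for a given rational $q\notin Q_1$. The bounds $0\le q\le1$ are checked directly. If a slice constraint fails, choosing a maximising $\omega$ at each point gives a violated linear inequality. Suppose that all these constraints hold.

Let $T$ be the set of pairs $(j,a)$ such that $\bar q(j,a,b)\ge1/(2k)$ for some $b$. The slice constraints give $|T|\le4k^3r$. If $\langle Y(u,s,\rho),q\rangle>1/k$, then
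$$\frac1r\sum_j\bar q\big(j,\hat u(j)+s,\rho_j\big)>\frac1k .$$
Each term is at most $1$, so more than $r/(2k)$ terms are at least $1/(2k)$. The graph of $\hat u+s$ thus contains more than $r/(2k)$ pairs of $T$. Since $r>16k^6t$,
$$\frac r{2k}>\sqrt{kt\cdot4k^3r}\ \ge\ \sqrt{kt\,|T|}.$$

Fact 2 therefore lists $\hat u+s$, and its coefficients determine $u$ and $s$. For each listed polynomial of this form, maximise $\langle Y(u,s,\rho),q\rangle$ over $\rho$ by choosing each $\rho_j$ separately. This finds a violated inequality whenever there is one, which proves the claim.

**Candidates from $Q_3$.** Call the sum of $z$ over a set of items its *mass*, and let $Z_j$ be the mass of slice $j$. A point of that slice is *heavy* if its mass exceeds $Z_j/(2k^2)$, and *light* otherwise. Each slice has fewer than $2k^2$ heavy points.

For a non-vertical line $\Lambda$, let $\mu_j(\Lambda)$ be the mass of its light points in slice $j$. Call $\Lambda$ *popular* in that slice if $\mu_j(\Lambda)>Z_j/k$.

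Each slice has fewer than $2k$ popular lines. Indeed, two distinct lines share at most one point, so the light points on $2k$ popular lines would have total mass greater than
$$2k\cdot\frac{Z_j}k-\binom{2k}2\frac{Z_j}{2k^2}\ \ge\ Z_j ,$$
which is impossible.

Let $T'$ be the set of pairs $(j,\lambda)$ such that some line of slope $\lambda$ is popular in slice $j$. Then $|T'|\le2kr$, and $r/k>\sqrt{kt\cdot2kr}$. By Fact 2 we can list all labels $v$ for which the graph of $\hat v$ contains more than $r/k$ pairs of $T'$. For each of them, choose $\sigma$ to maximise the mass of $B(v,\sigma)$, one slice at a time. The resulting members of $Q_3$ are the candidates.

**Claim 2.** *Suppose that the instance is frustrated and that $\frac14\mathbf 1_{B(v,\sigma)}$ is strictly better for $z$ than every member of $Q_1\cup Q_2$. Then $v$ is listed.*

Let $W$ be the mass of $B=B(v,\sigma)$. Then $W>0$, and every member of $Q_1\cup Q_2$ is worth less than $W/4$.

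Consider the items of $B$ that lie at heavy points. Their indicator vector meets the slice constraints, and by (2) it meets the constraints for sharp valuations. So it belongs to $Q_1$, and these items have mass less than $W/4$.

Call slice $j$ *large* if $Z_j\ge kW/(4r)$, and *small* otherwise. If at least $r/k$ slices were large, sharing a total weight of $r/k$ equally among them would give a member of $Q_2$ worth at least $W/4$. So fewer than $r/k$ are large. Their indicator vector then belongs to $Q_2$, and their total mass is less than $W/4$.

It follows that $B$ has mass greater than $W/2$ at light points of small slices. With $\Lambda_j$ as in Definition 6,
$$\sum_{j\text{ small}}\mu_j(\Lambda_j)>W/2 .$$
A small slice in which $\Lambda_j$ is not popular contributes at most $Z_j/k<W/(4r)$. Together these slices contribute less than $W/4$. Each remaining small slice contributes at most $Z_j<kW/(4r)$, so there are more than $r/k$ of them. In each of them $\Lambda_j$ is popular, and its slope is $\hat v(j)$. Hence the graph of $\hat v$ contains more than $r/k$ pairs of $T'$, which proves the claim.

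The algorithm runs in polynomial time and returns a point of $Q$ on every instance. On a frustrated instance, either $Q_1\cup Q_2$ contains a maximiser over $Q$, or Claim 2 applies to a maximiser in $Q_3$ and the candidate computed for its label is at least as good. In both cases the returned point is optimal. ∎
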